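# Limits of Modal Regularization for Low-Order System Identification with Real Poles

Claude

*Autonomous unpublished manuscript*

## Abstract

A real, diagonalizable linear system can be identified by fitting first-order modes and charging each mode a homogeneous penalty. Tadipatri et al. (2025) certify global optimality for one such program. They bound its squared error by roughly $\hat n(n_u+n_y)/(NL)$, where $\hat n$ is the order of the returned model, $n_u$ and $n_y$ count inputs and outputs, and the data are $N$ rollouts of length $2L+2$. We study how much a better penalty could achieve. We assume Gaussian inputs, Gaussian noise of variance $\sigma^2$, $N\gtrsim Ln_u$, $L\gtrsim\ln(2n_un_y)$, and a signal-to-noise ratio $S$ above a fixed polynomial in $Ln_un_y$. For every data-independent penalty that ignores the signs of the channels, we construct a stable **second-order** system on which every regularization parameter gives squared error at least of order
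$$\frac{\sigma^2\,n_un_y\,\kappa\ln(eL/\kappa)}{NL},\qquad \kappa=\min\{L,\ln S\}.$$
This is tight: least squares on a fixed grid of poles attains it for stable, real, diagonalizable systems of every order. For a fixed penalty of this kind and all sufficiently large $N$, optimal tuning removes only an $O(\sqrt{\ln(Ln_un_y)/L})$ fraction of the error of ordinary least squares on one fixed second-order system. We also bound the returned order from below. For long trajectories, the displayed bound needs no sign symmetry.

**Keywords:** system identification, atomic norms, lower bounds, model order.

## 1. Introduction

Consider the system
$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf u_t,\quad \mathbf x_1=0,\qquad \mathbf y_t=C\mathbf x_t+\zeta_t,\tag{LS}$$
with a hidden state of unknown dimension $n$, inputs $\mathbf u_t\in\mathbb R^{n_u}$, outputs $\mathbf y_t\in\mathbb R^{n_y}$ and noise $\zeta_t$. We observe $N$ rollouts of length $2L+2$. Ordinary least squares (OLS) estimates all $(2L+1)n_un_y$ entries of the impulse response, although the system has only about $n(n_u+n_y)$ degrees of freedom. A method for low-order identification should pay for the smaller number.

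For real, diagonalizable $A$, Tadipatri et al. (2025) fit a sum of first-order modes and penalize each mode separately. The penalty is homogeneous and the number of modes is free. As a result, the nonconvex program has a certificate of global optimality in the sense of Haeffele and Vidal (2017). Their Theorem 3 bounds the squared error by $\tilde O(\hat n(n_u+n_y)/(NL))$, times a factor involving the noise level and the penalty of the true system.

Here $\hat n$ is the order of the minimizer, and the theorem does not relate it to $n$. It is natural to ask whether this penalty, or a better one of the same form, gives the rate with the true order. We show that this fails already for $n=2$.

**Contributions.** All results assume Gaussian data, $N\gtrsim Ln_u$ and $L\gtrsim\ln(2n_un_y)$. They also assume that the signal-to-noise ratio $S$ exceeds a fixed polynomial in $Ln_un_y$.

1. **Explicit hard systems.** For the original penalty, one first-order system forces the estimator to pay for $\min\{n_un_y,\,L(n_u+n_y)\}$ parameters, however it is tuned.
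2. **The best rate of any sign-invariant penalty.** Every such penalty pays for $n_un_y\,\kappa\ln(eL/\kappa)$ parameters on some second-order system, where $\kappa\asymp\min\{L,\ln S\}$. Fixed poles attain this rate at every order. Sign invariance is unnecessary when $L$ exceeds this parameter count.
3. **Large returned order.** On the same system, the solution either is much less accurate than OLS or has order $\gtrsim\min\{n_u,n_y\}\,\kappa\ln(eL/\kappa)$.
4. **A sharp comparison with OLS.** If $N\gtrsim L^2n_u$ and $S$ is exponential in $L$, every sign-invariant penalty has a second-order system on which it saves at most an $O(\sqrt{\ln(Ln_un_y)/L})$ fraction of the OLS error.

**Organization.** §2 defines the estimators. §3 treats the original penalty, §4 treats general penalties, and §5 concludes. Proofs are in Appendices A and B, and related works are in Appendix C.

**Notation.** The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants, and $C_0$ is a sufficiently large universal constant. A *matrix unit* $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. We set
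$$T=2L+1\ge3,\qquad M=n_un_y,\qquad \Lambda=\ln(100TM).$$

## 2. Problem Formulation

**Assumption 1 (Data model).** The inputs $\mathbf u_t\sim\mathcal N(0,I)$ and noises $\zeta_t\sim\mathcal N(0,\sigma^2I)$ are all independent, $\sigma>0$, and $N\ge C_0Tn_u$.

The data depend on the system through its Markov parameters $H^*_t=CA^tB$, $0\le t<T$. For a sequence $H=(H_t)_{t<T}$, let $\mathcal T(H)$ be the block lower triangular Toeplitz matrix with first block column $H$. Let $U_i$ stack $\mathbf u_1,\dots,\mathbf u_T$ and let $Y_i$ stack $\mathbf y_2,\dots,\mathbf y_{T+1}$ from rollout $i$. The loss and the error norm are
$$\mathcal L(H)=\frac1{2NT}\sum_{i=1}^N\|Y_i-\mathcal T(H)U_i\|_2^2,\qquad \|H\|^2=\frac1T\|\mathcal T(H)\|_F^2=\sum_{t<T}\omega_t\|H_t\|_F^2,$$
where $\omega_t=1-t/T$. Up to a factor $T/(T+1)$, this is the prediction error per step that is bounded in Appendix B of Tadipatri et al. (2025). As in their Theorem B.1, $\sigma^2$ is the noise variance per coordinate.

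Let $\mathcal F_n(R)$ be the class of sequences
$$H_t=\sum_{j=1}^n a_j^t\,\mathbf c_j\mathbf b_j^\top,\qquad a_j\in[-1,1],\qquad \sum_j\|\mathbf b_j\|_2\|\mathbf c_j\|_2\le R.$$
Our rates use the quantities
$$\nu^2=\frac{\sigma^2}{NT},\qquad S=\frac R\nu,\qquad \kappa=\min\{T,\ln S\},\qquad d_*=\kappa\ln\frac{eT}{\kappa}.$$
One free parameter costs $\nu^2$, so OLS has squared error of order $\nu^2TM$.

**Modal regularizers.** A *modal regularizer* is any function $\theta:\mathbb R\times\mathbb R^{n_u}\times\mathbb R^{n_y}\to[0,\infty]$ satisfying
$$\theta(a,s\mathbf b,s\mathbf c)=s^2\theta(a,\mathbf b,\mathbf c)\qquad\text{for all }s>0.$$
It may depend on $N,L,\sigma,R$, but not on the data. It is *sign-invariant* if changing the signs of coordinates of $\mathbf b$ or $\mathbf c$ leaves it unchanged. For $\lambda>0$ we consider
$$\inf_{n'\ge0,\ \{a_j,\mathbf b_j,\mathbf c_j\}}\ \mathcal L\Big(\Big(\sum_{j=1}^{n'}a_j^t\,\mathbf c_j\mathbf b_j^\top\Big)_{t<T}\Big)+\lambda\sum_{j=1}^{n'}\theta(a_j,\mathbf b_j,\mathbf c_j).\tag{P}$$
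Program (P2) of Tadipatri et al. (2025), with zero feedthrough, is the case
$$\theta_\gamma(a,\mathbf b,\mathbf c)=\gamma(a)\|\mathbf b\|_2\|\mathbf c\|_2,\qquad \gamma(a)=\sum_{t=0}^La^{2t}.$$
Other sign-invariant examples use an arbitrary weight in place of $\gamma$, weighted $\ell_p$ norms, weight decay on $\mathbf b$ and $\mathbf c$, or hard constraints on the poles.

The infimum in (P) need not be attained. However, the Markov parameters of every minimizing sequence converge to the same limit $\hat H_\lambda$ (Lemma A.1). Let $\hat n_\lambda$ be the least order of a real diagonal model whose first $T$ Markov parameters are $\hat H_\lambda$. Every global minimizer has at least $\hat n_\lambda$ modes. Interpolation at $T$ distinct poles shows that always $\hat n_\lambda\le T\min\{n_u,n_y\}$.

## 3. Hard systems for the original program

We begin with two explicit examples.

**Proposition 1.** *Let $\theta=\theta_\gamma$ and let Assumption 1 hold. Each statement below holds with probability at least $0.99$, simultaneously for all $\lambda>0$.*

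1. *Suppose $T\ge C_0$ and $S\ge\sqrt M$. For the first-order system $H^*_t=R(1-1/T)^tE_{11}$,*
$$\|\hat H_\lambda-H^*\|^2\gtrsim\nu^2\min\{n_un_y,\ T(n_u+n_y)\}.$$
2. *Let $k$ be an odd integer with $C_0\Lambda\le k<\kappa$. For the second-order system $H^*_t=\frac R2\big(k^{-t}-(-k)^{-t}\big)E_{11}$,*
$$\|\hat H_\lambda-H^*\|^2\gtrsim\nu^2\,n_un_y\,k\ln(eT/k).$$

**Remarks.** When $n_u=n_y\ge L$, the first example has error $\gtrsim\nu^2L(n_u+n_y)$. Thus the linear dependence on the trajectory length is still present at order one. In the bound of Tadipatri et al., such a dependence can enter through the penalty of the true system, which here is of order $RL$.

The first example exploits the growth of $\gamma$ near $a=1$, so one might hope to repair it by reweighting. The second has well damped poles $\pm1/k$, and their gap need only be logarithmically small. The next section shows that no reweighting removes the difficulty with close poles.

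## 4. Error rates and model orders for general modal regularizers

Our main result allows any penalty and any rule for choosing $\lambda$, including an oracle that sees both the data and $H^*$.

**Theorem 1.** *Let Assumption 1 hold and suppose $\kappa\ge C_0\Lambda$. Let $\theta$ be a modal regularizer, and put*
$$\rho_*=\begin{cases}n_un_yd_*&\text{if }\theta\text{ is sign-invariant},\\ \min\{n_un_yd_*,\,T\}&\text{otherwise.}\end{cases}$$
*There are distinct poles $a,a'\in(0,1)$ and a matrix unit $E$ with the following property. For the system in $\mathcal F_2(R)$ given by*
$$H^*_t=\frac R3\big(2a^t-(a')^t\big)E,\tag{1}$$
*with probability at least $0.99$, every $\lambda>0$ satisfies:*

1. *$\|\hat H_\lambda-H^*\|^2\gtrsim\nu^2\rho_*$;*
2. *if $\|\hat H_\lambda-H^*\|^2\le\nu^2(TM)^2$, then $\hat n_\lambda\gtrsim\rho_*/(n_u+n_y)$.*

**Remarks.** The condition in item 2 excludes only estimates that are worse than OLS by a factor of order $TM$. For sign-invariant $\theta$ and $S\ge e^T$, every remaining estimate has order $\gtrsim T\min\{n_u,n_y\}$, which is the largest possible up to a constant.

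Theorem 1 does not contradict Theorem 3 of Tadipatri et al. (2025). It shows that the returned order in their rate cannot be replaced by the true order.

At high signal-to-noise ratio we also obtain the leading constant.

**Theorem 2.** *Let $\theta$ be a sign-invariant modal regularizer and suppose $T\ge C_0\Lambda$. There are $a,a',E$, depending only on $\theta$ and $T$, such that the following holds for system (1). Under Assumption 1, if $N\ge C_0T^2n_u$ and $\ln S\ge C_0T$, then with probability at least $0.99$,*
$$\inf_{\lambda>0}\|\hat H_\lambda-H^*\|^2\ \ge\ \Big(1-O\big(\sqrt{\Lambda/T}\big)\Big)\,\|\hat H_{\rm OLS}-H^*\|^2 .$$

For fixed $\theta,T,R,\sigma$, a single system is therefore hard for all sufficiently large $N$. The leading constant cannot be improved, since $\theta\equiv0$ gives OLS.

Two upper bounds put these results in context. They adapt known ideas to our data model. The first follows Hazan et al. (2017) and Beckermann and Townsend (2017), and the second follows Lee (2022).

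**Proposition 2.** *Let Assumption 1 hold and let $H^*\in\mathcal F_n(R)$ for any $n$.*

1. *If $\kappa\ge\Lambda$, there is a finite set of poles, depending only on $T$ and $S$, on which least squares has squared error $\lesssim\nu^2n_un_yd_*$ with probability at least $0.99$. This estimator is (P) with $\theta=0$ at these poles and $\theta=\infty$ elsewhere.*
2. *There is a polynomial-time estimator, which knows $\sigma$ but not $n$, with squared error $\lesssim\nu^2n(n_u+n_y+\ln T)\ln^2T$ with probability at least $0.99$.*

**Comparison with existing works.** Table 1 collects the rates. Under the hypotheses of Theorem 1, the best worst-case error of sign-invariant modal regularization is the same, up to constants, at order two and at unbounded order. Learning the poles through (P) has no worst-case advantage over fixing them in advance. The last row shows that the estimation problem itself is easier.

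| Method | Worst-case squared error on $\mathcal F_n(R)$, divided by $\nu^2$ |
|---|---|
| OLS | $\asymp Tn_un_y$ |
| Original penalty (Tadipatri et al., 2025) | $\tilde O(\hat n(n_u+n_y))$ plus a penalty term, with $\hat n$ the returned order |
| **Any sign-invariant $\theta$, oracle $\lambda$ (Theorem 1)** | $\gtrsim n_un_y\,\kappa\ln(eT/\kappa)$ |
| Fixed poles (Proposition 2) | $\lesssim n_un_y\,\kappa\ln(eT/\kappa)$ |
| Multiscale Hankel truncation (Lee, 2022; Proposition 2) | $\lesssim n(n_u+n_y+\ln T)\ln^2T$ |

*Table 1: Rates for $n\ge2$ and $\kappa\ge C_0\Lambda$.*

**Proof Strategy.** The certificate of (P) is a matrix polynomial $P$ formed from the residuals. It lies in a convex set $\lambda K$ defined by separate constraints at each real point. If $\lambda K$ is thin in many directions, the residual cannot contain the noise in those directions. The model then fits that noise, which costs both error and order.

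Otherwise, we find $Q_1\in\lambda K$ that agrees with $P$ at a *nonreal* point $z$. For a small constant $c>0$,
$$Q=(1-\phi)P+\phi Q_1,\qquad \phi(x)=\frac{c\,(x-a)^2}{(x-z)(x-\bar z)},$$
is again a polynomial of degree less than $T$. It is feasible because it is a convex combination at every real point. This exchange lowers the value at $a'$ and keeps the value at $a$, so it improves the certificate for system (1). The improvement contradicts optimality unless the estimation error is very large.

## 5. Conclusions

In the regime of Theorem 1, we determined the best worst-case rate of sign-invariant modal regularization with real poles. The rate involves the product $n_un_y$, and second-order systems already force it.

We did not optimize constants, and the polynomial threshold on $S$ has large degree. The results concern global solutions of (P). They do not cover data-dependent reweighting, concave penalties, a cap on the number of modes, or complex poles. It remains open whether a penalty without sign invariance can do better when $T<n_un_yd_*$.

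## References

- B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.
- P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 2015.
- M. Ferreira Da Costa and W. Dai. A tight converse to the spectral resolution limit via convex programming. arXiv:1801.04761, 2018.
- B. D. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
- E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. *NeurIPS*, 2017.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
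- J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.
- H. Lee. Improved rates for prediction and identification of partially observed linear dynamical systems. *ALT*, 2022.
- M. V. Marmary and C. Grussler. Tractable downfall of basis pursuit in structured sparse optimization. arXiv:2503.19126, 2025.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory*, 2015.
- R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- P. Shah, B. N. Bhaskar, G. Tang and B. Recht. Linear system identification via atomic norm regularization. *CDC*, 2012.
- Y. Sun, S. Oymak and M. Fazel. System identification via nuclear norm regularization. arXiv:2203.16673, 2022.
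- U. K. R. Tadipatri, B. D. Haeffele, J. Agterberg, I. Ziemann and R. Vidal. Nonconvex linear system identification with minimal state representation. arXiv:2504.18791, 2025.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.

# APPENDIX

Appendix A describes the certificates and proves the exchange lemma. Appendix B derives the statistical results, and Appendix C discusses earlier work.

**Extra notation.** Put $\varepsilon=e^{-\Lambda}=1/(100TM)$. We identify a sequence $P=(P_t)_{t<T}$ with the polynomial $P(x)=\sum_tP_tx^t$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ be the Euclidean inner product and norm of the coefficients. For a single mode $H_t=a^t\mathbf c\mathbf b^\top$, we have $\langle P,H\rangle=\mathbf c^\top P(a)\mathbf b$.

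The norm dual to $\|\cdot\|$ is
$$\|P\|_\circ^2=\sum_t\omega_t^{-1}\|P_t\|_F^2,\qquad\text{so}\qquad \|P\|_2\le\|P\|_\circ\le\sqrt T\|P\|_2 .$$
We write $\Pi_V$ for the projection onto a subspace $V$ that is orthogonal for $\|\cdot\|_\circ$. By Parseval's identity, multiplication by a scalar polynomial increases $\|\cdot\|_2$ by a factor at most its maximum modulus on the unit circle.

## A. Proofs for optimality certificates

### A.1 The certificate

Expanding the loss gives
$$\mathcal L(H^*+\Delta)=\mathcal L(H^*)-\langle\xi,\Delta\rangle+\tfrac12\langle\Delta,\hat\Sigma\Delta\rangle,\qquad \langle\Delta,\hat\Sigma\Delta\rangle=\frac1{NT}\sum_i\|\mathcal T(\Delta)U_i\|_2^2 .$$
Almost surely $\hat\Sigma\succ0$. Given the inputs, $\xi\sim\mathcal N(0,\nu^2\hat\Sigma)$.

We use the following bound of Davidson and Szarek (2001). For $q\ge p$, all singular values of a $q\times p$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt q$, except with probability $2e^{-u^2/2}$.

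Fix $\alpha\in(0,1/2]$, with $\alpha=1/2$ everywhere except in the proof of Theorem 2. Suppose $N$ is at least a large constant times $Tn_u/\alpha^2$. Then, with probability at least $0.999$, the eigenvalues of $N^{-1}\sum_iU_iU_i^\top$ lie in $[1-\alpha,1+\alpha]$. In that case, for all $\Delta$,
$$(1-\alpha)\|\Delta\|^2\le\langle\Delta,\hat\Sigma\Delta\rangle\le(1+\alpha)\|\Delta\|^2,\qquad \|\hat\Sigma\Delta\|_\circ\le(1+\alpha)\|\Delta\|.\tag{A.1}$$
Moreover, in coordinates orthonormal for $\|\cdot\|_\circ$, the conditional covariance of $\xi$ lies between $(1-\alpha)\nu^2I$ and $(1+\alpha)\nu^2I$.

Let $\mathcal E$ be the event that (A.1) holds and $\|\xi\|_\circ\le\nu/(2\varepsilon)$. Markov's inequality gives $\Pr(\mathcal E)\ge0.998$.

Define the closed convex set
$$K=\{P:\ \mathbf c^\top P(x)\mathbf b\le\theta(x,\mathbf b,\mathbf c)\ \text{ for all }x\in\mathbb R,\ \mathbf b,\ \mathbf c\},$$
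which contains $0$. The next lemma restates the usual polar certificate.

**Lemma A.1.** *The limit $\hat H_\lambda$ exists. With $\Delta=\hat H_\lambda-H^*$ and $P=\xi-\hat\Sigma\Delta$, we have $P\in\lambda K$ and*
$$\langle Q-P,H^*\rangle\le\|Q-P\|_\circ\|\Delta\|\qquad\text{for all }Q\in\lambda K.\tag{A.2}$$

*Proof.* Let $\Omega_0(H)$ be the infimum of the total penalty over realizations of $H$. It is nonnegative, subadditive and positively homogeneous, and $\Omega_0(0)=0$. Its lower semicontinuous hull $\Omega$ is therefore the support function of the set $\{P:\langle P,\cdot\rangle\le\Omega_0\}$, which equals $K$.

Since $\mathcal L$ is continuous, $\mathcal L+\lambda\Omega_0$ and $\mathcal L+\lambda\Omega$ have the same infimum. The latter function is strongly convex, so every minimizing sequence converges to its unique minimizer $\hat H_\lambda$.

The optimality condition is $P\in\lambda\,\partial\Omega(\hat H_\lambda)$. This means that $P\in\lambda K$ and $\langle Q-P,H^*+\Delta\rangle\le0$ for all $Q\in\lambda K$, which gives (A.2). ∎

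Rescaling the outputs rescales $H^*,\hat H_\lambda,R,\nu,\lambda$ by a common factor. We may therefore normalize $\nu$ freely. On $\mathcal E$,
$$\nu=\varepsilon\ \text{ and }\ \|\Delta\|\le\tfrac13\quad\Longrightarrow\quad\|P\|_\circ\le\tfrac12+\tfrac32\cdot\tfrac13=1.\tag{A.3}$$

### A.2 Two polynomial estimates

Let $f_j$ be the Chebyshev polynomial of degree $j$ for $[-2,2]$, so that $f_j(w+1/w)=(w^j+w^{-j})/2$. For $0<h\le1$,
$$\begin{aligned}|f_j(x)|&\le\max\{1,|x|\}^j&&\text{if }x\in\mathbb R,\\ |f_j(x)|&\le2^j&&\text{if }|x|=1,\\ |f_j(x)|&\ge(e^{jh/3}-1)/2&&\text{if }|\operatorname{Im}x|\ge h.\end{aligned}\tag{A.4}$$
To see this, write $x=w+1/w$ with $|w|\ge1$. For real $x$, either $|w|=1$ or $|w|\le|x|$. In general, $|w|\le|x|+1$ and $|\operatorname{Im}x|\le|w|-1/|w|\le2(|w|-1)$. Finally, $1+h/2\ge e^{h/3}$.

The geometric choice of nodes in the next lemma goes back to Newman (1964).

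**Lemma A.2.** *Let $X=(a_j^t)_{1\le j\le d,\ 0\le t<T}$.*

1. *Suppose $\Lambda\le k\le T/12$, $d=\lfloor k\ln(T/(4k))\rfloor$ and $a_j=\tanh(j/(2k))$. Then all $d$ singular values of $X$ are at least $e^{-6k}$.*
2. *If $d=T$ and $a_j=j/(T+1)$, they are at least $e^{-3T}$.*

*Proof.* (1) Let $B_j(x)=\prod_{l\ne j}(x-a_l)/(1-a_lx)$. Then
$$|B_j(a_j)|=\prod_{l\ne j}\tanh\frac{|j-l|}{2k}\ge\exp\Big(-2k\int_0^\infty\ln\coth\frac u2\,du\Big)=e^{-\pi^2k/2}\ge e^{-5k}.$$
Since $|B_j|=1$ on the unit circle, the Taylor coefficients of $B_j/B_j(a_j)$ have Euclidean norm at most $e^{5k}$. Let the first $T$ of them form column $j$ of a matrix $Z$. Then $\|Z\|_{\rm op}\le\sqrt d\,e^{5k}$.

Write $a_l=(1-v)/(1+v)$ with $v=e^{-l/k}\ge4k/T$. This gives $a_l^T\le e^{-8k}$ and $1-a_l^2\ge1/T$. By Cauchy–Schwarz, truncating the Taylor series changes its value at $a_l$ by at most $\sqrt Te^{-3k}$. Hence $\|XZ-I\|_{\rm op}\le d\sqrt Te^{-3k}\le1/2$. The singular values of $X$ are thus at least $1/(2\|Z\|_{\rm op})\ge e^{-6k}$.

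(2) The coefficients of the $j$th Lagrange polynomial have $\ell_1$ norm at most
$$\frac{2^{T-1}(T+1)^{T-1}}{(j-1)!\,(T-j)!}\le4^{T-1}e^{T+1}.$$
Therefore $\|X^{-1}\|_{\rm op}\le\sqrt T\,4^{T-1}e^{T+1}\le e^{3T}$. ∎

### A.3 The exchange lemma

Let $\mathcal P_m$ be the space of $\mathbb R^m$-valued polynomials of degree less than $T$, where $m\le M$. Write $Q^\iota$ for coordinate $\iota$ of $Q$. Call $\mathcal K\subset\mathcal P_m$ *pointwise* if there are convex sets $\mathcal C_x\subset\mathbb R^m$ with
$$\mathcal K=\{Q\in\mathcal P_m:\ Q(x)\in\mathcal C_x\ \text{ for all }x\in\mathbb R\}.$$
Each set $\lambda K$ is pointwise.

**Lemma A.3.** *Let $0<h\le1/4$, and let $r$ be the least even integer with $r\ge30\Lambda/h$. Let $a_1,\dots,a_d\in(0,1)$, with $d\le T$, be nodes whose matrix $X$ has all singular values at least $s\in(0,1]$. Let $\rho_0$ be an integer with*
$$1\le\rho_0\le\min\{md,\ (1-h)T-r-3\}.$$
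*Let $W\subset\mathcal P_m$ be a subspace of codimension less than $\rho_0$, and let $Q_0\in\mathcal P_m$ satisfy $\|Q_0\|_2\le1$.*

*Then there are a coordinate $\iota$ and distinct $a,a'\in(0,1)$ such that $\ell(Q)=2Q^\iota(a)-Q^\iota(a')$ has the following property. Suppose $\mathcal K$ is pointwise and*
$$Q_0+\{G\in W:\|G\|_2\le\varepsilon^5\}\subset\mathcal K.\tag{A.5}$$
*Then for every $P\in\mathcal K$ with $\|P\|_2\le1$ there is $Q\in\mathcal K$ with*
$$\ell(Q-P)\ge s^3\varepsilon^{24},\qquad \|Q-P\|_2\le T^22^r .$$

*Proof.* The hypotheses imply $r<T$, and hence $1/h\le T/30$.

**Step 1: choice of the poles.** The evaluation map $G\mapsto(G(a_j))_{j\le d}$ has a row space of dimension $md$, which meets $W$ nontrivially. Choose $G_0$ in the intersection with $\|G_0\|_2=\varepsilon^5$. After a change of sign if necessary, some coordinate $\iota$ and some node $a$ satisfy
$$G_0^\iota(a)\ge s\varepsilon^5/\sqrt{md}\ge\beta:=s\varepsilon^6 .$$
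Choose $a'\in(0,1)$ with $|a-a'|=\delta:=\beta\varepsilon^2$. These choices do not depend on $\mathcal K$ or $P$. For every $G\in\mathcal P_m$, bounding the derivative on $[0,1]$ gives
$$|G^\iota(a)-G^\iota(a')|\le\delta T^{3/2}\|G\|_2\le\beta\|G\|_2/100 .$$

Put $F=P-Q_0$, so that $\|F\|_2\le2$. Then $\ell(G_0)\ge0.99\beta$ and $\ell(F)\le F^\iota(a')+0.04\beta$. If $F^\iota(a')\le\beta/2$, take $Q=Q_0+G_0$. This gives $\ell(Q-P)\ge0.45\beta$ and $\|Q-P\|_2\le3$, as required. From now on assume
$$F^\iota(a')>\beta/2.\tag{A.6}$$

**Step 2: a nonreal point at which values can be prescribed.** Let $T'=T-r$. Among $\mathbb R^m$-valued polynomials of degree less than $T'$, the subspace
$$W'=\{G:\ (1+x^r)G\in W,\ G^\iota(a')=0\}$$
has codimension at most $\rho_0$. Pass to complex coefficients, and let $\Pi$ be the Euclidean projection onto the orthogonal complement of $W'$.

For each $T'$th root of unity $z$, let $D_zG=G(z)/\sqrt{T'}$. Then $D_zD_z^*=I_m$ and $\sum_zD_z^*D_z=I$. Consequently,
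$$\sum_z\operatorname{tr}(D_z\Pi D_z^*)=\operatorname{tr}\Pi\le\rho_0 .$$
At most $hT+2$ of the roots have $|\operatorname{Im}z|<h$, so at least $\rho_0+1$ have $|\operatorname{Im}z|\ge h$. One of the latter has trace at most $\rho_0/(\rho_0+1)\le1-1/T'$. Fix this $z$.

We now have $D_z(I-\Pi)D_z^*\succeq I_m/T'$. Taking the solution of least norm, every $v\in\mathbb C^m$ can be written as
$$v=G_1(z)+\mathrm iG_2(z),\qquad G_1,G_2\in W',\qquad\|G_1\|_2,\|G_2\|_2\le\|v\|_2 .$$

**Step 3: a feasible polynomial that agrees with $P$ at $z$.** Let $f=f_{r-1}$. By (A.4) and $rh\ge30\Lambda$, we have $|f(z)|\ge\varepsilon^{-9}$. Apply Step 2 to $v=F(z)/f(z)$, whose norm is at most $2\sqrt T\varepsilon^9\le\varepsilon^8$. Define
$$\psi(x)=\frac{x-\operatorname{Re}z}{\operatorname{Im}z},\qquad Q_1=Q_0+fG_1+f\psi G_2\in\mathcal P_m .$$
Since $\psi(z)=\mathrm i$, we have $Q_1(z)=P(z)$. Also $Q_1^\iota(a')=Q_0^\iota(a')$.

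To check feasibility, fix $x_0\in\mathbb R$ and put
$$t_1=\frac{f(x_0)}{1+x_0^r},\qquad t_2=\frac{f(x_0)\psi(x_0)}{1+x_0^r}.$$
By (A.4), $|t_1|\le1$ and $|t_2|\le2/h$. The polynomial $(1+x^r)(t_1G_1+t_2G_2)$ lies in $W$ and has norm at most $2(1+2/h)\varepsilon^8\le\varepsilon^5$. It agrees with $Q_1-Q_0$ at $x_0$, so (A.5) gives $Q_1(x_0)\in\mathcal C_{x_0}$. Since $x_0$ was arbitrary, $Q_1\in\mathcal K$. Furthermore,
$$\|P-Q_1\|_2\le2+2^{r-1}(1+2/h)\varepsilon^8\le2^r .$$

**Step 4: the exchange.** The real polynomial $P-Q_1$ vanishes at $z$, so it is divisible by $(x-z)(x-\bar z)$. Hence
$$Q=P-\phi\,(P-Q_1),\qquad \phi(x)=\frac{h^2(x-a)^2}{9(x-z)(x-\bar z)},$$
belongs to $\mathcal P_m$. For real $x$ we have $|x-a|\le|x-z|+2\le3|x-z|/h$, so $0\le\phi(x)\le1$. Thus $Q(x)$ is a convex combination of $P(x)$ and $Q_1(x)$, and $Q\in\mathcal K$.

Using $\phi(a)=0$, $|a'-z|\le2$ and (A.6), we obtain
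$$\ell(Q-P)=\phi(a')F^\iota(a')\ge\frac{h^2\delta^2\beta}{72}=\frac{h^2s^3\varepsilon^{22}}{72}\ge s^3\varepsilon^{24}.$$

Finally, exact division by $x-z$ or $x-\bar z$ increases $\|\cdot\|_2$ by a factor at most $T$. Indeed, each coefficient of the quotient is a sum of coefficients of the dividend with weights of modulus one. Multiplication by $(x-a)^2$ costs a factor at most $4$. Therefore $\|Q-P\|_2\le T^22^r$. ∎

## B. Proofs for statistical bounds

### B.1 Fitting the noise costs error and order

We will construct a subspace $V$ such that, on $\mathcal E$ and for every $\lambda>0$,
$$\|\Delta\|\le\frac{\nu}{3\varepsilon}\quad\Longrightarrow\quad\|\Pi_VP\|_\circ\le\varepsilon\nu.\tag{B.1}$$
We first record what this implies.

**Lemma B.1.** *Let $H^*$ and $V$ be nonrandom, with $\rho=\dim V\ge8$. Suppose (B.1) holds on $\mathcal E$ for every $\lambda>0$. Then, with probability at least $0.996$, every $\lambda>0$ satisfies*
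$$\|\Delta\|\ge\frac{\sqrt{1-\alpha}}{1+\alpha}\,\nu\,(\sqrt\rho-O(1)),$$
*and $\|\Delta\|\le\nu/(3\varepsilon)$ implies $\hat n_\lambda(n_u+n_y+1)>\rho/8$.*

*Proof.* Condition on inputs satisfying (A.1). In an orthonormal basis of $V$, the vector $Z=\Pi_V\xi/\nu$ is centered Gaussian with covariance at least $(1-\alpha)I_\rho$. Hence $\|Z\|_2\ge\sqrt{1-\alpha}(\sqrt\rho-O(1))$ with probability at least $0.999$.

If $\|\Delta\|>\nu/(3\varepsilon)$, the error bound is immediate because $\rho\le TM$. Otherwise it follows from
$$(1+\alpha)\|\Delta\|\ge\|\Pi_V\hat\Sigma\Delta\|_\circ=\|\Pi_V(\xi-P)\|_\circ\ge\nu(\|Z\|_2-\varepsilon).$$

For the order we use a bound of Warren (1968) and Pollack and Roy (1993). If $q\ge p\ge1$, then $q$ real polynomials of degree at most $D$ in $p$ variables take at most $(8eDq/p)^p$ sign patterns in $\{-1,0,1\}^q$.

Let $p=\lfloor\rho/8\rfloor$. All diagonal models whose order $n'$ satisfies $n'(n_u+n_y+1)\le\rho/8$ lie in the image of one polynomial map $\vartheta\mapsto H(\vartheta)$ on $\mathbb R^p$, of degree at most $T+1$. Put
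$$\Phi(\vartheta)=\nu^{-1}\Pi_V\hat\Sigma\big(H(\vartheta)-H^*\big)\in\mathbb R^\rho .$$
If the order bound fails on $\mathcal E$ for some $\lambda$, then $\|Z-\Phi(\vartheta)\|_2\le\varepsilon$ for some $\vartheta$. Since $\|Z\|_2\le1/(2\varepsilon)$, this $\Phi(\vartheta)$ lies in $[-1/\varepsilon,1/\varepsilon)^\rho$.

Cut that box into half-open cubes of side $\varepsilon$. The cube containing $\Phi(\vartheta)$ is determined by the signs of $2\rho\varepsilon^{-2}$ polynomials of the form $\Phi_j-l\varepsilon$. So the image of $\Phi$ meets at most $(16e(T+1)\rho\varepsilon^{-2})^p\le\varepsilon^{-4p}$ cubes. The density of $Z$ is at most $1$. The probability that $Z$ lies within $\varepsilon$ of one of these cubes is therefore at most
$$\varepsilon^{-4p}(3\varepsilon)^\rho\le(3\sqrt\varepsilon)^\rho\le0.001.\qquad∎$$

### B.2 Construction of the hard system

**Lemma B.2.** *Let $m=1$ if $\theta$ is sign-invariant, and $m=M$ otherwise. Let $h,r,s,\rho_0$ and the $d$ nodes be as in Lemma A.3. There are $a,a',E$ and a subspace $V$ of dimension $\rho_0M/m$, depending only on $\theta$, $T$ and these parameters, with the following property. If $S\ge2^r\varepsilon^{-29}s^{-3}$, then system (1) satisfies (B.1) on $\mathcal E$ for every $\lambda>0$.*

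*Proof.* Normalize $\nu=\varepsilon$.

**Blocks.** If $m=M$, treat the whole matrix as one block. If $m=1$, treat each entry as a block. Let $K^g\subset\mathcal P_m$ be the projection of $K$ onto block $g$.

Every member of $K^g$, padded with zeros, belongs to $K$. For $m=1$ and $g=(i,j)$, this follows by averaging $DPD'\in K$ over diagonal sign matrices with $D_{ii}=D'_{jj}=1$. Thus $K^g$ is also a coordinate section of $K$. In particular, it is closed and pointwise.

**A critical value of $\lambda$.** The compact convex sets
$$K^g_\lambda=\lambda K^g\cap\{\|Q\|_\circ\le1\}$$
contain $0$ and increase with $\lambda$. Define $K_0^g$ as their intersection and $K_\infty^g$ as the closure of their union.

This family is continuous on $[0,\infty]$ in the Hausdorff metric. At interior points, use $K^g_\lambda\subset K^g_\mu\subset(\mu/\lambda)K^g_\lambda$ for $\lambda\le\mu$. At the endpoints, use monotonicity and compactness. Hence
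$$w(\lambda)=\max_g\ \min_{\dim V^g=\rho_0}\ \max_{Q\in K^g_\lambda}\|\Pi_{V^g}Q\|_\circ$$
is continuous and nondecreasing. We can therefore choose $\lambda_*\in[0,\infty]$ such that
$$w(\lambda_*)\le\varepsilon^3\ \text{ if }\lambda_*>0,\qquad w(\lambda_*)\ge\varepsilon^3\ \text{ if }\lambda_*<\infty.$$
Let $V$ be the direct sum of minimizing subspaces $V^g$ at $\lambda_*$.

**The system.** If $\lambda_*=\infty$, choose any distinct $a,a'\in(0,1)$ and any $E$. Otherwise fix a block $g$ that attains $w(\lambda_*)$.

John's theorem (1948) says that a compact convex set of dimension $q$ lies between an ellipsoid and its $q$-fold dilation about its center. So there are a point $Q_0$ and a centered, possibly degenerate, ellipsoid $\mathcal J$ with
$$Q_0+\mathcal J\subset K^g_{\lambda_*}\subset Q_0+TM\mathcal J .$$
Because $0\in K^g_{\lambda_*}$, this set is contained in $2TM\mathcal J$.

Measure the semiaxes of $\mathcal J$ in $\|\cdot\|_\circ$, including those of length zero. If $\rho_0$ of them were shorter than $\varepsilon^4$, their span would give $w(\lambda_*)\le2TM\varepsilon^4<\varepsilon^3$, a contradiction. So the axes of length at least $\varepsilon^4$ span a subspace $W$ of codimension less than $\rho_0$.

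We have $\|Q_0\|_2\le1$, and (A.5) holds with $\mathcal K=\lambda K^g$ for every $\lambda>\lambda_*$. Lemma A.3 now supplies $a,a'$ and $\iota$. Let $E$ be the matrix unit for coordinate $\iota$ of block $g$.

**Verification of (B.1).** Suppose $\mathcal E$ holds and $\|\Delta\|\le1/3$. Then $\|P\|_\circ\le1$ by (A.3).

If $\lambda\le\lambda_*$, each block of $P$ lies in the corresponding set at $\lambda_*$. Hence $\|\Pi_VP\|_\circ\le\sqrt M\varepsilon^3\le\varepsilon\nu$, as required.

If $\lambda>\lambda_*$, apply Lemma A.3 to block $g$ of $P$ and pad the result with zeros. This gives $Q\in\lambda K$ with
$$\langle Q-P,H^*\rangle\ge\tfrac R3s^3\varepsilon^{24},\qquad\|Q-P\|_\circ\le T^{5/2}2^r+1\le2^r\varepsilon^{-3}.$$
Now (A.2) gives $S=R/\varepsilon\le2^r\varepsilon^{-28}s^{-3}$, contrary to the hypothesis. So this case cannot occur. ∎

### B.3 Proof of Theorem 1

Take $h=1/4$, so that $r\le120\Lambda+2$. Use Lemma A.2(1) with $k=\kappa/40$. It gives $s=e^{-6k}$ and $d\asymp d_*$, with $d\le T/10$.

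Set $\rho_0=\min\{md,\lfloor T/2\rfloor\}$. This is admissible because $T\ge\kappa\ge C_0\Lambda$. Moreover,
$$\ln(2^r\varepsilon^{-29}s^{-3})\le O(\Lambda)+0.45\kappa\le\kappa\le\ln S .$$
Lemma B.2 therefore gives (B.1) with $\dim V=\rho_0M/m\asymp\rho_*$. This dimension exceeds any fixed constant when $C_0$ is large. Both conclusions follow from Lemma B.1, since $\nu TM\le\nu/(3\varepsilon)$. ∎

### B.4 Proof of Theorem 2

Take $h=\alpha=\sqrt{\Lambda/T}$. The bound on $N$ permits this value of $\alpha$, and $r\le30hT+2$. Use Lemma A.2(2), so that $d=T$ and $s=e^{-3T}$. Set
$$\rho_0=\lfloor(1-h)T-r-3\rfloor\ge(1-40h)T .$$
None of these parameters depends on $N$, $R$ or $\sigma$. The hypothesis $\ln S\ge C_0T$ gives $S\ge2^r\varepsilon^{-29}s^{-3}$. By Lemmas B.1 and B.2, with probability at least $0.996$,
$$\inf_{\lambda>0}\|\Delta\|^2\ge(1-O(h))\,\nu^2TM .$$

The OLS error is $\hat\Sigma^{-1}\xi$, and $\langle\xi,\hat\Sigma^{-1}\xi\rangle/\nu^2$ has the $\chi^2_{TM}$ distribution. By (A.1), the squared OLS error is at most $(1+O(h))\nu^2TM$ with probability at least $0.998$. Combining the two bounds proves the theorem. ∎

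### B.5 Proof of Proposition 1

For this penalty, $K=\{P:\|P(x)\|_{\rm op}\le\gamma(x)\text{ for all }x\in\mathbb R\}$.

**Statement 1.** Normalize $\nu=1$, so that $R\ge\sqrt M$. With probability at least $0.99$, (A.1) holds together with
$$\|\xi_0\|_F\ge c_1\sqrt M,\qquad\|\xi\|_\circ\lesssim\sqrt{TM},\qquad|\langle\xi,H^*\rangle|\lesssim\|H^*\|\le R\sqrt T,$$
where $c_1>0$ is universal.

First suppose $\lambda\le\frac{c_1}2\sqrt{\max\{n_u,n_y\}}$. Since $\gamma(0)=1$, we have $\|P_0\|_F\le\lambda\sqrt{\min\{n_u,n_y\}}\le\frac{c_1}2\sqrt M$. Hence $\frac32\|\Delta\|\ge\|\xi_0-P_0\|_F\gtrsim\sqrt M$.

For larger $\lambda$ we may assume $\|\Delta\|\le\sqrt M$, so that $\|P\|_\circ\lesssim\sqrt{TM}$. The polynomial $Q=\lambda\sum_{0\le t\le L/2}x^{2t}E_{11}$ belongs to $\lambda K$. It satisfies $\|Q\|_\circ\lesssim\lambda\sqrt T$ and $\langle Q,H^*\rangle\gtrsim\lambda RT$. Also $|\langle P,H^*\rangle|\lesssim(1+\|\Delta\|)R\sqrt T$. Thus (A.2) gives
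$$\lambda RT\lesssim(1+\|\Delta\|)R\sqrt T+\lambda\sqrt T\|\Delta\|+\sqrt{TM}\|\Delta\|.$$
Since $\|\Delta\|\le\sqrt M\le R$ and $T\ge C_0$, the middle term can be absorbed into the left side. This leaves
$$1+\|\Delta\|\gtrsim\lambda\sqrt T\gtrsim\sqrt{T(n_u+n_y)}.$$
Using $T\ge C_0$ once more removes the additive $1$.

**Statement 2.** Normalize $\nu=\varepsilon$. We verify (B.1). Assume $\mathcal E$ and $\|\Delta\|\le1/3$, so that $\|P\|_\circ\le1$. Let $j=\lfloor k/100\rfloor$. We claim that $\lambda<2^{-j}$.

Suppose not. Let $p$ be the $(1,1)$ entry of $P$, and let $\tilde p$ be its truncation to degree $j$. On $[-1/2,1/2]$ we have $|p|\le4\lambda/3$ and $|p-\tilde p|\le2|x|^{j+1}\le\lambda$, so $|\tilde p|\le3\lambda$. Bernstein's inequality gives
$$|\tilde p'(x)|\le\frac{3\lambda j}{\sqrt{1/4-x^2}}\le7\lambda j\qquad\text{for }|x|\le1/4 .$$
It follows that $p(1/k)-p(-1/k)\le14\lambda j/k+4k^{-j-1}\le\lambda/2$.

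By (A.4) and $k\le2L$, the polynomial $q=\pm\lambda f_k$ satisfies $qE_{11}\in\lambda K$ and $\|q\|_2\le2^k\lambda$. Since $k$ is odd, one choice of sign gives
$$q(1/k)-q(-1/k)=2\lambda\sin\Big(k\arcsin\frac1{2k}\Big)\ge0.9\lambda .$$
Then (A.2) yields $R\lambda/5\le(\sqrt T2^k\lambda+1)/3$, so $R\le4\sqrt T2^k$. As $k\ge C_0\Lambda$, this gives $S=R/\varepsilon<e^k$, which contradicts $k<\kappa$. The claim follows.

Every entry of $P$ is therefore at most $T2^{-j}$ in absolute value on $[0,1]$. Take the nodes of Lemma A.2(1) with parameter $k/2000$. Their number is $d\asymp k\ln(eT/k)$. Let $V$ be the orthogonal complement, for $\|\cdot\|_\circ$, of the matrix polynomials that vanish at all the nodes. Then $\dim V=Md$, and $\Pi_VP$ is the interpolant of $P$ at the nodes with the least $\|\cdot\|_\circ$ norm. Hence
$$\|\Pi_VP\|_\circ\le\sqrt T\,e^{0.003k}\sqrt{Md}\;T2^{-j}\le\varepsilon^2,$$
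where the last step uses $k\ge C_0\Lambda$. This proves (B.1), and Lemma B.1 finishes the proof. ∎

### B.6 Proof of Proposition 2

**Statement 1.** Let $k=\lceil\ln(S\sqrt T)\rceil$, so that $\ln S\le k\le2\ln S$. If $k\ge T$, use any $T$ distinct poles. The estimator is then OLS, and $d_*\ge T/2$ gives the claim.

Otherwise put $\tau=1+k/T$ and $u_0=\ln(1+2T/k)>1$. Use the poles
$$\tau\tanh\frac j{6k},\qquad j\in\mathbb Z,\quad|j|\le3ku_0 .$$
They lie in $[-1,1]$, and there are $O(d_*)$ of them.

Let $q\in\mathcal P_1$ vanish at these poles, with $\|q\|_2\le1$. On the disc of radius $\tau$ we have $|q|\le\sqrt Te^k$. Write any $a\in[-1,1]$ as $\tau\tanh(u/2)$ with $|u|\le u_0$. At least $3k$ of the indices satisfy $|u-j/(3k)|\le1$. Divide $q$ by the corresponding Blaschke factors of the disc and apply the maximum principle. This gives
$$|q(a)|\le\sqrt Te^k\tanh(1/2)^{3k}\le\sqrt Te^{-k}\le1/S .$$

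By duality, $(a^t)_{t<T}$ is within Euclidean distance $1/S$ of the span of the chosen modes. So $H^*$ is within $R/S=\nu$ of the model subspace, whose dimension is $p\lesssim Md_*$. Least squares on this subspace satisfies $\langle\Delta,\hat\Sigma\Delta\rangle\le\frac32\nu^2+\nu^2\chi_p^2$ under (A.1). The claim follows from Markov's inequality.

**Statement 2.** For $l\le L+1$, let $\mathcal H_l(H)=(H_{i+j})_{0\le i,j<l}$. Let $\mathcal A(H)$ be block diagonal with blocks $l^{-1/2}\mathcal H_l(H)$, where $l$ ranges over $L+1$ and the powers of two $1,2,4,\dots$ below it. Then $\mathcal A(H^*)$ has rank $O(n\ln T)$.

We also have $\|H\|^2\le2\|\mathcal A(H)\|_F^2$. For a lag $t\le L$, use a block with $t+1\le l\le2(t+1)$. For $t>L$, use the largest block.

Under (A.1), the OLS error is conditionally Gaussian. Its covariance is dominated by that of independent entries with variance $2\nu^2/\omega_t$ at lag $t$. By Anderson's inequality, it suffices to bound operator norms for the latter distribution.

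After its block rows are reversed, $\mathcal H_l$ is a submatrix of a block circulant of size $2l-1$. Its norm is thus at most the largest norm of $2l-1$ Fourier blocks. The real and imaginary parts of each such block are Gaussian matrices with independent entries of variance at most $2\nu^2\sum_{t<2l-1}\omega_t^{-1}\lesssim\nu^2l\ln T$. The Davidson–Szarek bound and a union bound give, with probability at least $0.99$,
$$\|\mathcal A(\hat H_{\rm OLS}-H^*)\|_{\rm op}\le\mu:=C_0\,\nu\sqrt{(n_u+n_y+\ln T)\ln T}.$$

Obtain $X$ from $\mathcal A(\hat H_{\rm OLS})$ by discarding the singular values that are at most $2\mu$. Then $\operatorname{rank}X\le\operatorname{rank}\mathcal A(H^*)$ and $\|X-\mathcal A(H^*)\|_{\rm op}\le3\mu$. Hence $\|X-\mathcal A(H^*)\|_F^2\lesssim n\mu^2\ln T$.

Return the $H$ that minimizes $\|\mathcal A(H)-X\|_F$. Projection onto the range of $\mathcal A$ does not increase the distance to $\mathcal A(H^*)$, so $\|H-H^*\|^2\lesssim n\mu^2\ln T$. ∎

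## C. Related works

**Regularized identification.** Shah et al. (2012) introduced atomic norms over first-order systems with complex poles. Tadipatri et al. (2025) proposed the real, multivariable program studied here. Sun et al. (2022) proved a sample complexity lower bound for one specific penalty, the Hankel nuclear norm, under independent inputs. Lee (2022) obtained near-optimal rates in the true order by multiscale Hankel truncation, which is the method behind Proposition 2(2).

**Lower bounds for families of penalties.** The closest work is Zhang et al. (2017). They construct a regression design on which every convex coordinate-separable penalty has a slow rate at some 2-sparse vector, even with oracle tuning. Kelner et al. (2021) construct random designs that are hard for every preconditioned Lasso. In both papers the design is built to be hard. Here the dictionary of real modes is dictated by the identification problem, and the lower bound is matched within the family.

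Splitting into too little and too much regularization is standard in such arguments; see also Bellec (2018). Lemma A.3 is the ingredient that lets us carry out this split for arbitrary modal penalties. Oymak et al. (2015) found a similar gap between a sum and a product of dimensions for matrices that are both sparse and of low rank.

**Close modes.** Total variation minimization is known to need separation between spikes of opposite sign (Duval and Peyré, 2015; Ferreira Da Costa and Dai, 2018). Marmary and Grussler (2025) give failure conditions for basis pursuit with structured matrices from control. Those results concern recovery of the sparse representation. With nearly collinear modes, a wrong representation can still predict well, whereas our bounds apply to the prediction error itself.

**Fixed filters.** The fast decay of the singular values of real Vandermonde and positive definite Hankel matrices is well understood (Beckermann and Townsend, 2017). It underlies spectral filtering (Hazan et al., 2017) and Proposition 2(1). Theorem 1 gives a converse for sign-invariant modal regularization: under its hypotheses, optimizing over all real poles does not improve the worst-case rate of fixed filters, even for systems of order two.
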